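\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\weak}{\Rightarrow}

\begin{document}

\title{Sharp Approximations for the Longest Queues in Closed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a single-class closed product-form network with $m$ customers, an infinite-server hub, and $n$ queues with arbitrary nondecreasing service rates. We bound the total variation distance between its $r$ longest queues and those of a system of independent queues, with a constant that does not depend on the network. For single-server queues, the bound for the maximum has the exact order unless the independent maximum is nearly confined to two consecutive values. For such queues we also show that, as $m\to\infty$, the approximation is valid if and only if each queue carries a vanishing share of the total variance, and we find the limit laws when this condition fails. In the homogeneous regimes where Jelenkovi\'c and Mom\v{c}ilovi\'c proved a law of large numbers for the maximum, we obtain its distribution with an error of exact order $\ln^2 n/m$, along with the leading correction.
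\end{abstract}

\keywords{Closed network, product-form solution, extreme values, total variation, log-concavity}
\maketitle

\section{Introduction}

Closed queueing networks describe a fixed population that circulates among competing stations, such as jobs in a computer system or vehicles in a rental fleet. They also arise in cell biology, where filaments (single-server queues) draw monomers (customers) from a common pool (an infinite-server node). There, the length of a cable of filaments is modeled by the longest queue; see~\cite{JKM22,JM25} and the references in those papers. The stationary distribution has a product form, but the maximum involves all queues at once, and they are coupled through the fixed population.

Our starting point is the work of Jelenkovi\'c and Mom\v{c}ilovi\'c~\cite{JM25} on a network with $m$ customers and $n$ equally loaded single-server queues. Their Theorem~1 states that, in two regimes with queue lengths of order one, the maximum $L_\vee$ satisfies $L_\vee/\log_\eta n\to1$ in probability for an explicit $\eta>1$. Their Theorem~2 treats a fixed number of saturated queues, whose scaled lengths become uniform on a simplex. Two extensions to unequal loads are stated there without proof, and order statistics are suggested as a further application.

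On the mathematical side, the comparison of a closed network with independent queues is classical for finitely many \emph{prescribed} queues~\cite{FL96,MY96}; a recent result for log-concave marginals is~\cite{CF26}. For identically distributed variables conditioned on their sum, Diaconis and Freedman~\cite{DF88} found the total variation error for a prescribed block of coordinates. Such results do not cover the longest queues, whose identities depend on the whole configuration. Closest to our problem is Janson's study of random allocations~\cite[Section~19]{Jan12}. For identical boxes, fixed weights, and a proportional number of balls, it gives conditions under which the largest occupancies are asymptotically distributed as those of an independent sample. At the opposite extreme, a single dominant coordinate has been studied for zero-range processes~\cite{AL09} and for the ideal Bose gas~\cite{CD14}.

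We prove a non-asymptotic bound that needs neither equal loads nor a scaling regime. Theorem~\ref{thm:tv} applies to arbitrary nondecreasing service rates, and hence to multi-server queues. It shows that the lengths and identities of the $r$ longest queues are close in total variation to their independent counterparts. The error is controlled by the share of the total variance due to the $r$ largest fluctuations. The remaining results concern single-server queues with arbitrary loads. Theorem~\ref{thm:sharp} gives the leading correction for the maximum, a matching lower bound under a non-degeneracy condition, and a necessary and sufficient condition for the error to vanish as $m\to\infty$. Theorems~\ref{thm:limit} and~\ref{thm:cond} describe the maximum when that condition fails. Every sequence of single-server networks with $m\to\infty$ has a subsequence covered by one of these results. As consequences, we sharpen Theorem~1 of~\cite{JM25} to an approximation in distribution with error of exact order $\ln^2n/m$, obtain a Gumbel law for heavily loaded homogeneous networks in which $m$ and $n$ grow together, and prove the two statements left unproved in~\cite{JM25}.

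Section~\ref{sec:model} introduces the network and the independent system. Section~\ref{sec:prelim} collects facts on log-concave distributions, and Section~\ref{sec:main} states and proves the four theorems. Section~\ref{sec:cases} specializes them to the networks of~\cite{JM25}. Section~\ref{sec:cr} comments on the scope of the results, and Section~\ref{sec:proofs} supplies the deferred proofs.

\section{Model \& Approach}\label{sec:model}

There are $m\ge1$ customers, an infinite-server node with service rate $\lambda$, and $n\ge1$ queues. A customer leaving the infinite-server node joins queue $i$ with probability $p_i>0$ and returns after being served. Queue $i$ completes services at rate $\mu_i(j)>0$ when it holds $j\ge1$ customers. We always assume that $\mu_i(j)$ is \emph{nondecreasing} in $j$. With $\kappa_i(j):=\mu_i(j)/(p_i\lambda)$, the stationary vector $L=(L_1,\dots,L_n)$ of queue lengths satisfies
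\[
\Pr[L=l]\ \propto\ \frac1{(m-|l|)!}\prod_{i=1}^n\prod_{j=1}^{l_i}\frac1{\kappa_i(j)},\qquad |l|:=l_1+\dots+l_n\le m.
\]

For $0<z<\min_i\sup_j\kappa_i(j)$, let $M,Y_1,\dots,Y_n$ be independent, where $M$ is Poisson with mean $z$ and $\Pr[Y_i=l]\propto\prod_{j\le l}(z/\kappa_i(j))$ for $l\ge0$. Put $S:=M+|Y|$. We use the standard representation (see, e.g.,~\cite{FL96})
\begin{equation}\label{eq:rep}
\Pr[L\in\cdot\,]=\Pr[Y\in\cdot\mid S=m].
\end{equation}
As $z$ runs through its range, $\E S$ increases continuously from $0$ to $\infty$. We fix $z$ by the condition $\E S=m$ and write
\[
\nu_i:=\E Y_i,\qquad v_i:=\var(Y_i),\qquad \sigma^2:=\var(S)=z+\sum_iv_i,\qquad a^2:=1+\max_iv_i .
\]
For $1\le r\le n$, let $T_r(l)$ list the pairs $(i,l_i)$ for the $r$ largest coordinates of $l$, with ties resolved in favor of the smaller index. The error in replacing $T_r(L)$ by $T_r(Y)$ will be measured by
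\begin{equation}\label{eq:eps}
\varepsilon_r:=\frac{1+Q_r}{\sigma^2},\qquad Q_r:=\E\max_{I\subset\{1,\dots,n\},\,|I|=r}\ \sum_{i\in I}(Y_i-\nu_i)^2 .
\end{equation}
Our approach is to reveal the coordinates of $Y$ from the top down until $r$ of them have been found, and to track the conditional probability of $\{S=m\}$ along the way.

We call the network \emph{single-server} if $\kappa_i(j)=\kappa_i$ for all $i,j$, and we then order the queues so that $\kappa_1\le\dots\le\kappa_n$. In this case $\Pr[Y_i\ge k]=q_i^k$, where $q_i:=z/\kappa_i=:e^{-\beta_i}$, and $z$ solves $z+\sum_iz/(\kappa_i-z)=m$. Moreover,
\begin{equation}\label{eq:geom}
v_i=\nu_i(1+\nu_i),\qquad \E Y_i^2\le2v_i,\qquad \nu_i\le1/\beta_i\le1+\nu_i,\qquad\sigma^2\ge m,
\end{equation}
and we may take $Y_i=\lfloor E_i/\beta_i\rfloor$, where $E_1,E_2,\dots$ are independent unit exponentials. Define
\[
\varphi(j):=\Pr[S=j],\qquad g(x):=\varphi(m-x)/\varphi(m).
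\]
In a single-server network, \eqref{eq:rep} and the memoryless property give
\begin{equation}\label{eq:tail}
\Pr[L_i\ge k\text{ for all }i\in I]=g(k|I|)\prod_{i\in I}q_i^k .
\end{equation}
Inclusion--exclusion, as in the classical formula for the largest uniform spacing, then yields
\begin{equation}\label{eq:ie}
\Pr[L_\vee<k]=\sum_{I\subset\{1,\dots,n\}}(-1)^{|I|}g(k|I|)\prod_{i\in I}q_i^k .
\end{equation}
For these networks we also set
\[
\theta_k:=\sum_iq_i^k,\qquad b:=\frac1{\sigma^2}\Big(z+\sum_iv_i(1+2\nu_i)\Big)\in[1,1+2\nu_1].
\]

Here and below, $x_\vee:=\max_ix_i$ and $\nabla f(x):=f(x+1)-f(x)$. The total variation and Kolmogorov distances between the laws of two random variables are $\dtv$ and $\dk$, so that $\dk\le\dtv\le1$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a subscript indicates otherwise. We write $x\asymp y$ if $x/y$ is bounded away from $0$ and $\infty$.

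\section{Preliminary Results: Log-Concavity}\label{sec:prelim}

An integer-valued random variable is \emph{log-concave} if its mass function $f$ is supported on an interval and $f(j)^2\ge f(j-1)f(j+1)$ for all $j$. Such an $f$ is unimodal, and its distribution and tail functions are log-concave sequences. The property is preserved by conditioning on an interval and by independent sums~\cite[Corollary~4.3]{BMM22}. Because the service rates are nondecreasing, $Y_1,\dots,Y_n$, $M$ and $S$ are log-concave. If $U$ is log-concave with mass function $f$, then~\cite[Theorem~1.1 and Proposition~3.1]{BMM22}
\begin{equation}\label{eq:bmm}
\max_jf(j)\le\var(U)^{-1/2},\qquad -\E\ln f(U)\le\tfrac12\ln\big(2\pi e(\var(U)+\tfrac1{12})\big).
\end{equation}

The first lemma controls moments and truncations.

\begin{lemma}\label{lem:mom}
Let $U$ be log-concave with mean $\nu$ and variance $v>0$, and let $U'$ be an independent copy.
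\begin{itemize}
\item[(i)] For $s\ge2$, $\ \E|U-\nu|^s\le\E|U-U'|^s\le(Cs)^s\,v\,(1+v)^{s/2-1}$.
\item[(ii)] For every integer $k$ with $\Pr[U\le k]>0$,
\[
\E[(k-U)^2\mid U\le k]\le2(k-\nu)^2+4v,\qquad\var(U\mid U\le k)\le4v .
\]
\end{itemize}
\end{lemma}

\begin{proof}See Section~\ref{sec:prelimproof}.\end{proof}

The second lemma shows that a sum without a dominant term has a smooth mass function. Its proof splits the sum into blocks, a familiar device in local limit theory (see, e.g.,~\cite{RR15}). When we apply it, we regard $M$ as a sum of $\lceil z\rceil$ independent Poisson variables with means at most $1$.

\begin{lemma}\label{lem:smooth}
Let $\omega>0$, and let $f$ be the mass function of a finite sum of independent log-concave variables. Suppose that each summand has variance at most $\omega$ and that the sum has variance at least $8\omega$. Then $\|\nabla^jf\|_\infty\le2^j\omega^{-(j+1)/2}$ for $j=1,2,3$.
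\end{lemma}

\begin{proof}See Section~\ref{sec:prelimproof}.\end{proof}

The following proposition relates $\varepsilon_r$ to simpler quantities.

\begin{proposition}\label{pr:eps}
For every $\delta\ge ra^2/\sigma^2$,
\[
a^2/\sigma^2\le\varepsilon_r\le C\delta\ln^2(2+1/\delta).
\]
In a single-server network, $\frac14\E Y_\vee^2\le Q_1\le2\E Y_\vee^2$ and $\varepsilon_1\le2$.
\end{proposition}

\begin{proof}See Section~\ref{sec:prelimproof}.\end{proof}

\section{Main Results}\label{sec:main}

By~\eqref{eq:rep} and~\eqref{eq:ie}, the effect of closing the network is governed by the distribution of $S$ near its mean. We record the required estimates first.

\begin{lemma}[Local estimates]\label{lem:local}\
\begin{itemize}
\item[(i)] If $\sigma\ge1$, then $\varphi(m)\ge1/(5\sigma)$, $g\le5$, and $g(x)\le1/4$ for integers $x\ge20\sigma$.
\item[(ii)] If $a\le\sigma/12$, then $|\varphi(m-1)-\varphi(m)|\le Ca/\sigma^3$.
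\item[(iii)] In a single-server network, for all integers $x\ge0$,
\[
\Big|g(x)-1-\frac{bx-x^2}{2\sigma^2}\Big|\le C\,\frac{(x+a)^3}{\sigma^3}.
\]
\end{itemize}
\end{lemma}

\begin{proof}See Section~\ref{sec:localproof}.\end{proof}

Our main theorem places no restriction on the size of the network or on its loads.

\begin{theorem}\label{thm:tv}
There is an absolute constant $C$ such that, for every network with nondecreasing service rates and every $1\le r\le n$,
\[
\dtv\big(T_r(L),T_r(Y)\big)\le C\varepsilon_r .
\]
In particular, $\dtv(L_\vee,Y_\vee)\le C\varepsilon_1$.
\end{theorem}

\begin{remark}
By Proposition~\ref{pr:eps}, the error vanishes whenever $ra^2/\sigma^2\to0$. For single-server queues, the bound for the maximum reads $\dtv(L_\vee,Y_\vee)\le C(1+\E Y_\vee^2)/\sigma^2$, where $\Pr[Y_\vee<k]=\prod_i(1-q_i^k)$.
\end{remark}

\begin{proof}
If $a>\sigma/12$, then $\varepsilon_r>1/144$ and there is nothing to prove. Assume that $a\le\sigma/12$.

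\emph{Step 1: exploration.} Each integer $t\le n$ has a unique representation $t=i-nk$ with $1\le i\le n$ and $k\ge0$. In this proof, $(i,k)$ is always the pair that corresponds to $t$. Let
\[
\xi_t:=\ind{Y_i=k},\qquad\F_t:=\sigma(\xi_{t'}:t'\le t),
\]
and let $\tau$ be the time of the $r$th one in the sequence $(\xi_t)$. Then $\tau$ is a stopping time, and $\F_\tau$ is generated by $T_r(Y)$. Given $\F_t$, the summands of $S$ are independent, and each $Y_j$ is either known or conditioned to lie below a given level. They are therefore log-concave, with variances at most $4a^2\le\sigma^2/32$ by Lemma~\ref{lem:mom}(ii).

We follow the martingales
\[
W_t:=\E[S-m\mid\F_t],\qquad P_t:=\Pr[S=m\mid\F_t],\qquad D_t:=\Pr[S=m-1\mid\F_t]-P_t,
\]
as well as $\sigma_t^2:=\var(S\mid\F_t)$. As $t\to-\infty$, the field $\F_t$ has an atom whose probability tends to one. Hence these four processes converge almost surely to $0$, $\varphi(m)$, $D:=\varphi(m-1)-\varphi(m)$ and $\sigma^2$, and the martingales also converge in mean square. Martingale inequalities below are applied from a finite starting time, which is then sent to $-\infty$. We write $\Delta W_t:=W_t-W_{t-1}$, and similarly for $P$ and $D$.

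Let $\tilde Y$ have the law of $Y_i$ given $Y_i<k$, with $\tilde Y=0$ if $k=0$, and let $\tilde\E$ average over $\tilde Y$ only. Put
\begin{gather*}
h_t:=\E[\xi_t\mid\F_{t-1}]=\ind{Y_i\le k}\Pr[Y_i=k\mid Y_i\le k],\\
d_t:=\tilde\E(k-\tilde Y),\qquad s_t:=\tilde\E(k-\tilde Y)^2,\qquad u_t:=\E[(k-Y_i)^2\mid Y_i\le k].
\end{gather*}
The last three quantities are deterministic. They satisfy $d_t^2\le s_t$ and $h_t(1-h_t)s_t=h_tu_t$. If $I$ is the set of the $r$ indices found by time $\tau$, then Lemma~\ref{lem:mom}(ii) gives
\begin{equation}\label{eq:key}
\E\sum_{t\le\tau}h_tu_t=\E\sum_{t\le\tau}\xi_tu_t\le\E\sum_{j\in I}\big(2(Y_j-\nu_j)^2+4v_j\big)\le6Q_r .
\end{equation}
The last step uses that the sum of any $r$ of the variances $v_j$ is at most $Q_r$.

For any function $f$ that is determined by $\F_{t-1}$ and for which $f(Y_i)$ is integrable,
\begin{equation}\label{eq:incr}
\E[f(Y_i)\mid\F_t]-\E[f(Y_i)\mid\F_{t-1}]=(\xi_t-h_t)\,\tilde\E[f(k)-f(\tilde Y)].
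\end{equation}
In particular, $\Delta W_t=(\xi_t-h_t)d_t$, and~\eqref{eq:key} implies
\begin{equation}\label{eq:qv}
\E\sum_{t\le\tau}(\Delta W_t)^2=\E\sum_{t\le\tau}h_t(1-h_t)d_t^2\le6Q_r .
\end{equation}

\emph{Step 2: the remaining variance.} We claim that $\sigma_{t-1}^2-\sigma_t^2\le(\xi_t+h_t)u_t$. If $Y_i>k$, the left side is zero. If $Y_i=k$, it equals $\var(Y_i\mid Y_i\le k)\le u_t$. If $Y_i<k$, it equals $h_t(1-h_t)d_t^2-h_t\var(\tilde Y)\le h_tu_t$. This proves the claim. Define
\[
\tau':=\min\big\{\tau,\ \inf\{t:\sigma_t^2<\sigma^2/2\}\big\}>-\infty .
\]
Markov's inequality and~\eqref{eq:key} give
\begin{equation}\label{eq:bad}
\Pr[\tau'<\tau]\le\Pr\Big[\sum_{t\le\tau}(\xi_t+h_t)u_t>\sigma^2/2\Big]\le24Q_r/\sigma^2 .
\end{equation}

\emph{Step 3: one increment.} On the event $\{t\le\tau'\}\in\F_{t-1}$, let $f(y):=\Pr[S-Y_i=m-y\mid\F_{t-1}]$. The conditional variance of $S-Y_i$ is at least $\sigma^2/2-\sigma^2/32\ge\sigma^2/4$. Lemma~\ref{lem:smooth} with $\omega=\sigma^2/32$ therefore gives $\|\nabla^2f\|_\infty\le B$, where $B:=4(32/\sigma^2)^{3/2}$. By conditional independence,
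\[
P_{t'}=\E[f(Y_i)\mid\F_{t'}],\qquad D_{t'}=\E[\nabla f(Y_i)\mid\F_{t'}],\qquad t'\in\{t-1,t\}.
\]
On $\{Y_i>k\}$ all increments vanish. On $\{Y_i\le k\}$ we have $|\nabla f(k)-D_{t-1}|\le Bd_t$ and
\[
|f(k)-f(y)-(k-y)\nabla f(k)|\le B(k-y)^2,\qquad y\le k.
\]
Applying~\eqref{eq:incr} to $\nabla f$ and to $f$, we obtain, for $t\le\tau'$,
\begin{equation}\label{eq:two}
|\Delta D_t|\le B|\Delta W_t|,\qquad|\Delta P_t-D_{t-1}\Delta W_t|\le2B|\xi_t-h_t|\,s_t .
\end{equation}

\emph{Step 4: summation.} Write
\[
P_{\tau'}-\varphi(m)=DW_{\tau'}+\sum_{t\le\tau'}(D_{t-1}-D)\Delta W_t+R .
\]
Since $\E[|\xi_t-h_t|\mid\F_{t-1}]=2h_t(1-h_t)$, the bounds \eqref{eq:key} and~\eqref{eq:two} give $\E|R|\le24BQ_r$. Lemma~\ref{lem:local}(ii), \eqref{eq:qv} and $a^2\le1+Q_r$ give
\[
\E|DW_{\tau'}|\le CBa\sqrt{Q_r}\le CB(1+Q_r).
\]
For the middle term we use Davis' inequality~\cite{Dav70}, which states that $\E|\sum_t\zeta_t|\le C\,\E(\sum_t\zeta_t^2)^{1/2}$ for martingale differences $\zeta_t$. Doob's inequality, \eqref{eq:qv} and~\eqref{eq:two} show that $\E\sup_{t\le\tau'}(D_t-D)^2\le24B^2Q_r$. Thus, by Cauchy--Schwarz and~\eqref{eq:qv},
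\[
\E\Big|\sum_{t\le\tau'}(D_{t-1}-D)\Delta W_t\Big|\le C\,\E\Big[\sup_{t\le\tau'}|D_t-D|\Big(\sum_{t\le\tau'}(\Delta W_t)^2\Big)^{1/2}\Big]\le CBQ_r .
\]
Altogether, $\E|P_{\tau'}-\varphi(m)|\le C\varepsilon_r/\sigma$.

By~\eqref{eq:rep}, the law of $T_r(L)$ has density $P_\tau/\varphi(m)$ with respect to that of $T_r(Y)$. Hence \eqref{eq:bad} and Lemma~\ref{lem:local}(i) yield
\[
\dtv\big(T_r(L),T_r(Y)\big)=\E\Big(1-\frac{P_\tau}{\varphi(m)}\Big)^+\le\Pr[\tau'<\tau]+5\sigma\,\E|P_{\tau'}-\varphi(m)|\le C\varepsilon_r .\qedhere
\]
\end{proof}

The next theorem shows that, for single-server queues, the bound for the maximum cannot be improved outside degenerate cases.

\begin{theorem}\label{thm:sharp}
Consider single-server networks with arbitrary loads.
\begin{itemize}
\item[(i)] Let $k\ge1$ be an integer, $w_i:=q_i^k/(1-q_i^k)$ and $|w|:=\sum_iw_i$. With an absolute implied constant,
\[
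\Pr[L_\vee<k]=\Pr[Y_\vee<k]\bigg(1+\frac{k^2}{2\sigma^2}\Big(|w|-|w|^2+\sum_iw_i^2-\frac bk|w|\Big)\bigg)+O\Big(e^{2\theta_k}\frac{(k+a)^3}{\sigma^3}\Big).
\]
\item[(ii)] Let $0<\gamma<1$, and suppose that $\Pr[Y_\vee\in\{k,k+1\}]\le1-\gamma$ for all $k\ge0$. Then
\[
c_\gamma\varepsilon_1\le\dk(L_\vee,Y_\vee)\le\dtv(L_\vee,Y_\vee)\le C\varepsilon_1 .
\]
The hypothesis holds whenever $q_n^2\ge\gamma$.
\item[(iii)] Along any sequence of networks with $m\to\infty$,
\[
\dtv(L_\vee,Y_\vee)\to0\iff\dk(L_\vee,Y_\vee)\to0\iff\nu_1/\sigma\to0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Some non-degeneracy is needed in (ii). If $\kappa_i=1$ for all $i$ and $n=m^{10}$, then $\sigma^2\asymp m$ and $\Pr[Y_\vee\ne1]=O(m^{-8})$. By \eqref{eq:rep} and Lemma~\ref{lem:local}(i), the distance is $O(m^{-7})$, whereas $\varepsilon_1\ge c/m$.
\end{remark}

\begin{proof}
(i) Insert Lemma~\ref{lem:local}(iii) into~\eqref{eq:ie}. Since $\sum_{|I|=j}\prod_{i\in I}q_i^k\le\theta_k^j/j!$, the error is at most
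\[
C\frac{(k+a)^3}{\sigma^3}\sum_{j\ge0}(1+j)^3\frac{\theta_k^j}{j!}\le Ce^{2\theta_k}\frac{(k+a)^3}{\sigma^3}.
\]
To evaluate the main term, apply $(x\,\mathrm d/\mathrm dx)^s$ to $\prod_i(1-q_i^kx)$ at $x=1$. For $s=0,1,2$, the sum $\sum_I(-1)^{|I|}|I|^s\prod_{i\in I}q_i^k$ is found to be $\Pr[Y_\vee<k]$ multiplied by $1$, $-|w|$ and $|w|^2-|w|-\sum_iw_i^2$, respectively. This proves (i).

(ii) The upper bound is Theorem~\ref{thm:tv}. Conditioning on the first $i$ with $Y_i\ge k$ shows that $\Pr[Y_\vee\ge k+2\mid Y_\vee\ge k]\ge q_n^2$, which gives the last assertion.

We begin the lower bound with an inequality that holds for every single-server network. For $j=\lceil20\sigma\rceil\le21\sigma$, we have $\theta_j\le2\sigma^2/j^2\le1$ by~\eqref{eq:geom}. Hence $\Pr[Y_\vee\ge j]\ge1-e^{-\theta_j}\ge\theta_j/2$. On the other hand, \eqref{eq:tail} and Lemma~\ref{lem:local}(i) give $\Pr[L_\vee\ge j]\le\theta_j/4$. Therefore
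\begin{equation}\label{eq:far}
\dk(L_\vee,Y_\vee)\ge\theta_j/4\ge\tfrac14e^{-21\beta_1\sigma}.
\end{equation}

Next, let $k_0\ge1$ be the least integer with $\Pr[Y_\vee<k_0]\ge\gamma/2$. The hypothesis, applied to $\{k_0-1,k_0\}$, gives $\Pr[Y_\vee\ge k_0+1]\ge\gamma/2$. Thus $\theta_{k_0}\le\ln(2/\gamma)$ and $\theta_{k_0+1}\ge\gamma/2$. By Cauchy--Schwarz, $\theta_{j+1}/\theta_j$ is nondecreasing in $j$, so it is at least $c_\gamma$ for $j\ge k_0$. Let $k$ be the least integer with $\theta_k\le e^{-10}\gamma$. Then
\[
k\ge k_0+2\ge3,\qquad c_\gamma\le\theta_k\le e^{-10}.
\]
From $q_1^k\le e^{-10}$ we get $\nu_1\le1/\beta_1\le k/10$, so that $a\le k$ and $b/k\le8/15$. Also $\theta_k\le|w|\le2\theta_k$ and $\Pr[Y_\vee<k]\ge1/2$. Part (i) now yields
\[
\dk(L_\vee,Y_\vee)\ge\frac{\theta_k}{12}\,\frac{k^2}{\sigma^2}-C\frac{k^3}{\sigma^3}.
\]
Furthermore, $\Pr[Y_\vee\ge jk]\le\theta_{jk}\le\theta_k^j$ for $j\ge1$. Hence $\E Y_\vee^2\le Ck^2$, and $\varepsilon_1\le Ck^2/\sigma^2$ by Proposition~\ref{pr:eps}. This proves the lower bound if $k\le c'_\gamma\sigma$, where $c'_\gamma$ is sufficiently small.

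Suppose instead that $k>c'_\gamma\sigma$. We have
\[
q_i^k/v_i=q_i^{k-1}(1-q_i)^2\le\beta_i^2e^{-k\beta_i/2}\le9k^{-2}e^{-k\beta_1/4}.
\]
Multiplying by $v_i$ and summing gives $c_\gamma\le\theta_k\le9(\sigma/k)^2e^{-k\beta_1/4}$, and hence $\beta_1\sigma\le C_\gamma$. The lower bound follows from~\eqref{eq:far} and $\varepsilon_1\le2$.

(iii) Recall that $\sigma^2\ge m\to\infty$ and $a\le1+\nu_1$. If $\nu_1/\sigma\to0$, then $\dtv\to0$ by Theorem~\ref{thm:tv} and Proposition~\ref{pr:eps}, and so $\dk\to0$. If $\dk\to0$, then \eqref{eq:far} and $\beta_1\le1/\nu_1$ give $\nu_1/\sigma\to0$.
\end{proof}

We turn to single-server networks for which $\nu_1/\sigma$ does not vanish. Set $L_i=Y_i=\nu_i=q_i=0$ for $i>n$. Since $\sum_i\nu_i^2\le\sigma^2$, every sequence of networks has a subsequence along which
\begin{equation}\label{eq:alpha}
\nu_i/\sigma\to\alpha_i\quad\text{for all }i\ge1,\qquad\text{where }\alpha_1\ge\alpha_2\ge\dots\ge0\text{ and }\sum_{i\ge1}\alpha_i^2\le1 .
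\end{equation}
Let $\alpha_0:=(1-\sum_{i\ge1}\alpha_i^2)^{1/2}$, let $N$ be standard normal and independent of $(E_i)$, and put
\[
Z':=\alpha_0N+\sum_{i\ge2}\alpha_i(E_i-1),\qquad Z:=\alpha_1(E_1-1)+Z' .
\]
When $\alpha_1>0$, let $X$ be the sequence $(\alpha_iE_i)_{i\ge1}$ conditioned on $Z=0$. Precisely, $X$ has the law of $(\alpha_1-Z',\alpha_2E_2,\alpha_3E_3,\dots)$ after reweighting by $e^{Z'/\alpha_1}\ind{Z'\le\alpha_1}$ and normalizing. The weight is bounded, and its mean is positive because $\E Z'=0$.

\begin{theorem}\label{thm:limit}
Let $m\to\infty$ along single-server networks that satisfy~\eqref{eq:alpha} with $\alpha_1>0$. Then $L/\sigma\weak X$ in the space of null sequences with the supremum norm, and all moments of $L_\vee/\sigma$ converge to those of $X_\vee$. If $\alpha_1<1$, then $Z$ has a continuous density $\psi$ and, for $x>0$,
\begin{equation}\label{eq:limitcdf}
\Pr[L_\vee\le x\sigma]\to\sum_I(-1)^{|I|}\,\frac{\psi(-x|I|)}{\psi(0)}\prod_{i\in I}e^{-x/\alpha_i},
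\end{equation}
where $I$ runs over the finite subsets of $\{i\ge1:\alpha_i>0\}$.
\end{theorem}

\begin{remark}
The simplex limit of~\cite[Theorem~2]{JM25} is the case $\alpha_1=\dots=\alpha_n=n^{-1/2}$. The Gaussian term appears, for instance, in the critical window. Suppose that $n$ is fixed, $\kappa_i=\kappa$ for all $i$, and $(m-\kappa)/\sqrt m\to y\in\mathbb R$. Then $\nu_1\sim u\sqrt m$ and $\sigma^2\sim m(1+nu^2)$, where $u>0$ solves $nu-1/u=y$. The limit of $L/\sqrt m$ thus has density proportional to $e^{-(|x|-y)^2/2}$ on $[0,\infty)^n$.
\end{remark}

\begin{proof}
Let $S':=S-Y_1$. Summing over $Y_1$ in~\eqref{eq:rep} gives, for bounded measurable $\Phi$,
\begin{equation}\label{eq:tilt}
\E\Phi(L)=\frac{\E\big[\Phi(m-S',Y_2,Y_3,\dots)\,q_1^{m-S'}\ind{S'\le m}\big]}{\E\big[q_1^{m-S'}\ind{S'\le m}\big]} .
\end{equation}

We first find the joint limit of $Y$ and $S'$. Take $Y_i=\lfloor E_i/\beta_i\rfloor$. By~\eqref{eq:geom}, $Y_i/\sigma\to\alpha_iE_i$ in mean square for each $i$. Lemma~\ref{lem:mom}(i) gives $\E Y_i^s\le C_sv_i(1+\nu_i)^{s-2}$ for $s\ge2$, and hence
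\begin{equation}\label{eq:tails}
\sum_{i\ge d}\E(Y_i/\sigma)^s\le C_s\big((1+\nu_d)/\sigma\big)^{s-2}.
\end{equation}
Since $\alpha_d\to0$ as $d\to\infty$, the case $s=3$ shows that $Y/\sigma\to(\alpha_iE_i)$ in probability in the supremum norm.

Choose $d_m\to\infty$ so slowly that $\sigma^{-1}\sum_{i=2}^{d_m}(Y_i-\nu_i)\to\sum_{i\ge2}\alpha_i(E_i-1)$ in mean square. The rest of $(S'-\E S')/\sigma$ is independent of $Y_1,\dots,Y_{d_m}$, and its variance tends to $\alpha_0^2$. With $M$ split as in Section~\ref{sec:prelim}, the third absolute moments of its summands add up to at most $C(1+\nu_{d_m})/\sigma\to0$. By Lyapunov's theorem, it converges weakly to $\alpha_0N$. The coordinates of $Y/\sigma$ beyond $d_m$ are uniformly negligible by~\eqref{eq:tails}, and $m-\E S'=\nu_1$. Therefore
\begin{equation}\label{eq:joint}
\big(Y/\sigma,\ (m-S')/\sigma\big)\weak\big((\alpha_iE_i)_{i\ge1},\ \alpha_1-Z'\big).
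\end{equation}

The variable $Z'$ has no atoms if $\alpha_1<1$, and it is zero if $\alpha_1=1$. In both cases $\Pr[Z'=\alpha_1]=0$. The weight in~\eqref{eq:tilt} is at most one, and $\beta_1\sigma\to1/\alpha_1$. Hence \eqref{eq:tilt} and~\eqref{eq:joint} give $L/\sigma\weak X$. By~\eqref{eq:tail} and $g\le5$, we have $\E L_\vee^s\le5\sum_i\E Y_i^s$. So all moments of $L_\vee/\sigma$ are bounded by~\eqref{eq:tails}, and they converge.

Finally, let $\alpha_1<1$. The density of $Z$ is
\[
\psi(y)=\alpha_1^{-1}\E\big[e^{-(y+\alpha_1-Z')/\alpha_1}\ind{Z'\le y+\alpha_1}\big],
\]
which is continuous and positive at $0$. Put $k=\lfloor x\sigma\rfloor+1$. For each $j\ge0$, \eqref{eq:joint} gives
\[
\sigma\varphi(m-jk)=\sigma(1-q_1)\,\E\big[q_1^{m-jk-S'}\ind{S'\le m-jk}\big]\to\psi(-jx).
\]
By~\eqref{eq:tails} and Markov's inequality, $(q_i^k)_i\to(e^{-x/\alpha_i})_i$ in $\ell_1$, with the convention $e^{-x/0}=0$. Thus the sum of the terms with $|I|=j$ in~\eqref{eq:ie} converges for each $j$. It is at most $5\theta_k^j/j!$ in absolute value, with $\theta_k$ bounded, so dominated convergence yields~\eqref{eq:limitcdf}.
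\end{proof}

When $\alpha_1=1$, the limit $X_\vee=1$ is deterministic. The last theorem identifies the fluctuations in that case. Let $S'=S-Y_1$ as above, and let $\sigma'$ be its standard deviation.

\begin{theorem}\label{thm:cond}
In every single-server network, $\dtv(L_\vee,m-S')\le C\sigma'/\nu_1$. This bound vanishes if $\nu_1/\sigma\to1$. If, in addition, $\sigma'\to\infty$ and $\nu_i/\sigma'\to\alpha_i'$ for all $i\ge2$, then
\[
\frac{\nu_1-L_\vee}{\sigma'}\weak\Big(1-\sum_{i\ge2}(\alpha_i')^2\Big)^{1/2}N+\sum_{i\ge2}\alpha_i'(E_i-1).
\]
\end{theorem}

\begin{remark}
Eliminating the dominant coordinate is a known idea~\cite{AL09,CD14}, and Gaussian and exponential-series limits for the Bose--Einstein condensate appear in~\cite{CD14}. We include this version for arbitrary loads to complete the list of cases.
\end{remark}

\begin{proof}
Put $\delta:=\sigma'/\nu_1$, which we may assume is at most one, and $U:=S'-\E S'$. Then $m-S'=\nu_1-U$, and the weight in~\eqref{eq:tilt} is proportional to $H:=e^{\beta_1U}\ind{U\le\nu_1}$. Since $\beta_1\le1/\nu_1$, we have $|H-1|\le e|U|/\nu_1$. Consequently,
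\[
\dtv\big(L,(m-S',Y_2,\dots,Y_n)\big)\le\tfrac12\E|H/\E H-1|\le\E|H-1|\le e\delta .
\]
The first coordinate of $(m-S',Y_2,\dots,Y_n)$ is the largest unless $|U|>\nu_1/2$ or $Y_i>\nu_1/2$ for some $i\ge2$. By Chebyshev's inequality and~\eqref{eq:geom}, these events have total probability at most $12\delta^2$. This proves the bound, and $\delta^2\le\sigma^2/\nu_1^2-1$ gives the second claim. The limit of $U/\sigma'$ follows from the argument that gave~\eqref{eq:joint}, with $\sigma'$ in place of $\sigma$.
\end{proof}

\section{Homogeneous and Non-Homogeneous Networks}\label{sec:cases}

We now return to the single-server networks of~\cite{JM25}. Suppose first that $\kappa_i=\kappa$ for all $i$. Then $\eta:=\kappa/z$ is the larger root of
\[
m\eta^2-(m+n+\kappa)\eta+\kappa=0,
\]
and
\[
\Pr[Y_\vee<k]=(1-\eta^{-k})^n,\qquad\sigma^2=\frac\kappa\eta+\frac{n\eta}{(\eta-1)^2}.
\]

\begin{corollary}\label{cor:hom}
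Consider homogeneous single-server networks.
\begin{itemize}
\item[(i)] For all $m,n,\kappa$ and $r\le n$, with $\delta=r/m+r/n$,
\[
\dtv\big(T_r(L),T_r(Y)\big)\le C\delta\ln^2(2+1/\delta).
\]
\item[(ii)] If $n\to\infty$ and $\eta$ stays bounded, then $L_\vee\ln\eta-\ln n$ is tight and
\[
\dk(L_\vee,Y_\vee)\asymp\dtv(L_\vee,Y_\vee)\asymp(\log_\eta n)^2/\sigma^2 .
\]
Uniformly over integers $k$ for which $\theta=n\eta^{-k}$ lies in a fixed compact subset of $(0,\infty)$,
\[
\Pr[L_\vee<k]=(1-\eta^{-k})^n+\frac{(\log_\eta n)^2}{2\sigma^2}\Big(\theta(1-\theta)e^{-\theta}+O\Big(\frac1{\ln n}\Big)\Big).
\]
\item[(iii)] If $n\to\infty$ and $\eta\to1$, then $\Pr[L_\vee\ln\eta\le x+\ln n]\to e^{-e^{-x}}$ for all $x$, and
\[
\ln\eta\,\E L_\vee-\sum_{i=1}^n\frac1i\to0,\qquad\ln^2\eta\,\var(L_\vee)\to\frac{\pi^2}6 .
\]
\end{itemize}
\end{corollary}

\begin{remark}
The two regimes of~\cite[Theorem~1]{JM25} have $\kappa/m\to\bar\kappa$, with either $\bar\kappa>1$ and $1\ll n\ll m$, or $n/m\to\bar n>0$. In both, $\eta$ converges to the constant of that theorem and $\sigma^2\asymp m$. Part (ii) thus implies that theorem and gives the exact order $\ln^2n/m$ of the error. The condition $\eta\to1$ in (iii) is equivalent to $n/m\to0$ and $\limsup\kappa/m\le1$. Part (iii) therefore includes the critical case $\bar\kappa=1$, and it lets $m$ and $n$ grow together, whereas the Gumbel limit in~\cite[Theorem~2]{JM25} is an iterated one.
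\end{remark}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:tv} and Proposition~\ref{pr:eps}, since $a^2/\sigma^2\le1/m+1/n$.

Let $E_\vee:=\max_{i\le n}E_i$, which has mean $\sum_{i\le n}i^{-1}$ and variance $\sum_{i\le n}i^{-2}$. We have $|Y_\vee\ln\eta-E_\vee|\le\ln\eta$. If $\eta$ is bounded, then $1+\E Y_\vee^2\asymp(\log_\eta n)^2$ and $(\log_\eta n)^2/\sigma^2=O(\ln^2n/n)$. Theorem~\ref{thm:sharp}(ii) gives the order of the distances, and tightness follows. For $k$ as in (ii), we have $k=(1+O(1/\ln n))\log_\eta n$ and $(a+b)/k=O(1/\ln n)$. Also, $|w|=\theta+O(1/n)$, $\sum_iw_i^2=O(1/n)$ and $k/\sigma=O(\ln n/\sqrt n)$. Substituting these in Theorem~\ref{thm:sharp}(i) proves the expansion.

The claims in (iii) hold for $Y_\vee$, by comparison with $E_\vee$. By~\eqref{eq:tail}, both $L_\vee\ln\eta$ and $Y_\vee\ln\eta$ exceed $x$ with probability at most $5ne^{-x}$, so their fourth moments are $O(\ln^4n)$. Under a maximal coupling, Cauchy--Schwarz and (ii) give $\ln^2\eta\,\E(L_\vee-Y_\vee)^2=O(\ln^3n/\sqrt n)$. The claims therefore carry over to $L_\vee$.
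\end{proof}

For unequal loads, let $\varrho_i:=\kappa_1/\kappa_i$, let $n(\varrho)$ be the number of queues with $\varrho_i=\varrho$, and put $n_1:=n(1)$. Then $\eta_m:=\kappa_1/z$ solves
\begin{equation}\label{eq:etam}
G_m(\eta_m)+\frac{n_1}{m(\eta_m-1)}=1,\qquad\text{where}\quad G_m(x):=\frac1m\Big(\frac{\kappa_1}x+\sum_{i>n_1}\frac{\varrho_i}{x-\varrho_i}\Big).
\end{equation}
Let $m_*:=mG_m(1)$. In the notation of~\cite{JM25}, $m_*$ is $\E[\mathtt M+|\mathtt L|]$ and the limit of $G_m(x)$ is $-\Lambda'_{\mathtt M+|\mathtt L|}(\ln x)$. The next corollary proves the limit statements of Theorems~3 and~4 of that paper, and it sharpens the former.

\begin{corollary}\label{cor:nonhom}
Let $m\to\infty$ along single-server networks. Suppose that $m_*/m\to\bar m<\infty$ and that $\varrho_i\le\bar\varrho$ for all $i>n_1$, where $\bar\varrho<1$ is fixed.
\begin{itemize}
\item[(i)] Suppose that the $\varrho_i$ lie in a fixed finite set, $G_m\to G$ pointwise on $[1,\infty)$, $n_1\to\infty$, and $n_1/m\to\bar n_1<\infty$. Suppose also that $\bar m>1$ or $\bar n_1>0$. Then $\eta_m$ converges to the unique root $\eta>1$ of $G(\eta)+\bar n_1/(\eta-1)=1$, we have $\dtv(L_\vee,Y_\vee)\asymp\ln^2n/m$, and
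\[
L_\vee-\max_{\varrho:\,n(\varrho)\ge1}\frac{\ln n(\varrho)}{\ln(\eta_m/\varrho)}\quad\text{is tight.}
\]
If $\bar n_1>0$, the maximum is eventually attained at $\varrho=1$.
\item[(ii)] If $n_1$ is fixed and $\bar m<1$, then $(L_1,\dots,L_{n_1})/(m-m_*)$ converges weakly to a uniform point of the unit simplex. All moments of $L_\vee/(m-m_*)$ converge to those of the largest coordinate of that point.
\end{itemize}
\end{corollary}

\begin{proof}
The functions $G_m$ are uniformly Lipschitz on $[1,\infty)$, and $xG_m(x)$ is nonincreasing.

(i) It follows that $G(x)+\bar n_1/(x-1)$ is continuous on $(1,\infty)$ and strictly decreasing where positive. It exceeds $1$ near $x=1$ and vanishes at infinity. Hence the root $\eta$ is unique, and $\eta_m\to\eta$ by~\eqref{eq:etam} and monotonicity. All $q_i=\varrho_i/\eta_m$ then stay in a compact subset of $(0,1)$, so $\sigma^2\asymp m$. The largest $Y_i$ with $\varrho_i=\varrho$ differs from $\ln n(\varrho)/\ln(\eta_m/\varrho)$ by a quantity that is bounded in mean square. This gives the tightness claim for $Y_\vee$, as well as $\E Y_\vee^2\asymp\ln^2n$. Theorem~\ref{thm:sharp}(ii) gives the order of the distance. Since $m_*=O(m)$, we have $n=O(m)$, so the distance vanishes and tightness passes to $L_\vee$. The last claim also follows from $n=O(m)$.

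(ii) By~\eqref{eq:etam}, $n_1\nu_1=m-mG_m(\eta_m)\ge m-m_*$. Hence $\eta_m=1+1/\nu_1\to1$ and $n_1\nu_1\sim m-m_*$. The hub and the remaining queues have total variance at most $m/(1-\bar\varrho)$. Thus $\sigma\sqrt{n_1}\sim m-m_*$, and~\eqref{eq:alpha} holds with $\alpha_1=\dots=\alpha_{n_1}=n_1^{-1/2}$. Independent unit exponentials conditioned on their sum are uniform on a simplex, so Theorem~\ref{thm:limit} completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:cr}

For single-server networks with many customers, the ratio $\nu_1/\sigma$ determines how the longest queue behaves. If it tends to $0$, the maximum is asymptotically that of independent geometric variables. If it tends to a limit in $(0,1)$, the subsequential limits are maxima of exponential variables under one linear constraint, which may include a Gaussian term. If it tends to $1$, the longest queue is the first one, and it absorbs the fluctuations of the rest of the network.

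The proof of Theorem~\ref{thm:tv} uses only the representation~\eqref{eq:rep}, the condition $\E S=m$, and log-concavity. It therefore applies to single-class product-form networks with nondecreasing service rates and any irreducible routing, with or without a hub. Our lower bound is narrower in scope. Since $\varepsilon_r\le r\varepsilon_1$, it shows that Theorem~\ref{thm:tv} has the exact order for each fixed $r$ in single-server networks that satisfy the hypothesis of Theorem~\ref{thm:sharp}(ii). We have not proved a matching lower bound for growing $r$ or for multi-server queues.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Results}\label{sec:prelimproof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
(i) The first inequality is Jensen's. The variable $V:=U-U'$ is symmetric and log-concave. Let $\zeta$ have the law of $V$ given $V>0$. If $\Pr[V\ne0]\ge1/2$, then $\E\zeta^2\le4v$. Otherwise $\Pr[V=1]/\Pr[V=0]\le1/2$. By log-concavity all later ratios are also at most $1/2$, and so $\E\zeta\le2$. In both cases $\E\zeta\le2\sqrt{1+v}$.

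Let $x:=\lfloor2\E\zeta\rfloor$. Log-concavity of the tail, $\Pr[\zeta>0]=1$ and Markov's inequality give $\Pr[\zeta>jx]\le\Pr[\zeta>x]^j\le2^{-j}$ for $j\ge1$. Hence $\E\zeta^s\le(Cs\,\E\zeta)^s$. The claim follows because $\E|V|^s=\Pr[V\ne0]\,\E\zeta^s$ and $\Pr[V\ne0](\E\zeta)^2\le\E V^2=2v$.

(ii) Let $F$ be the distribution function of $U$, and let $k_0$ be the least integer with $F(k_0)\ge1/2$. For $k\ge k_0$, the two quantities are at most $2\E(k-U)^2=2(k-\nu)^2+2v$ and $2v$, respectively. Since $F$ is log-concave,
\[
\Pr[k-U\ge j\mid U\le k]=F(k-j)/F(k)
\]
is nondecreasing in $k$ for each $j\ge0$. For $k<k_0$, both quantities are therefore at most $\E[(k_0-U)^2\mid U\le k_0]\le2(k_0-\nu)^2+2v$. This is at most $4v$, because a median lies within one standard deviation of the mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Form $j$ disjoint blocks of summands, adding summands to each block until its variance first reaches $\omega$. Each block has variance below $2\omega$, so the remaining summands have total variance at least $2\omega$. Thus $f=f_0*f_1*\dots*f_j$, where each $f_l$ is a log-concave mass function with variance at least $\omega$. By~\eqref{eq:bmm} and unimodality, $\|f_l\|_\infty\le\omega^{-1/2}$ and $\|\nabla f_l\|_1=2\|f_l\|_\infty$. Hence
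\[
\|\nabla^jf\|_\infty\le\|f_0\|_\infty\prod_{l=1}^j\|\nabla f_l\|_1\le2^j\omega^{-(j+1)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:eps}]
The lower bound holds because $Q_r\ge\max_iv_i$. For $s\ge2$, the inequalities of H\"older and Jensen and Lemma~\ref{lem:mom}(i) give
\[
Q_r\le r^{1-2/s}\Big(\sum_i\E|Y_i-\nu_i|^s\Big)^{2/s}\le(Cs)^2r^{1-2/s}\big(\sigma^2a^{s-2}\big)^{2/s}\le(Cs)^2\sigma^2\delta^{1-2/s}.
\]
Taking $s=2+\ln(2+1/\delta)$ and noting that $1/\sigma^2\le\delta$ proves the upper bound.

In a single-server network, $\nu_1^2\le v_1\le Q_1$ and $\nu_1^2\le\E Y_\vee^2$. The comparison of $Q_1$ with $\E Y_\vee^2$ then follows from $Y_\vee\le\nu_1+\max_i|Y_i-\nu_i|$ and $(Y_i-\nu_i)^2\le Y_\vee^2+\nu_1^2$. Finally, $Q_1\le\sigma^2$ and $\sigma\ge1$ give $\varepsilon_1\le2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:localproof}

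\begin{proof}
(i) The piecewise linear interpolation of $\ln\varphi$ is concave on $[0,\infty)$, and $\E S=m$. Jensen's inequality and~\eqref{eq:bmm} give
\[
\ln\varphi(m)\ge\E\ln\varphi(S)\ge-\tfrac12\ln\big(2\pi e(\sigma^2+\tfrac1{12})\big)\ge-\ln(5\sigma).
\]
Together with $\varphi\le1/\sigma$, this yields $g\le5$. If $x\ge0$ and $g(x)>1/4$, then unimodality gives $\varphi\ge1/(20\sigma)$ at each of the points $m-x,\dots,m$. Hence $x<20\sigma$.

(ii) Split $M$ into Poisson variables with means at most $1$. Let $U$ be any one of the resulting summands of $S$, let $v\le a^2$ be its variance, and let $U',U''$ be independent copies of $U$. Put $f(y):=\Pr[S-U=m-y]$. Lemma~\ref{lem:smooth} with $\omega=\sigma^2/32$ gives $\|\nabla^2f\|_\infty\le B:=4(32/\sigma^2)^{3/2}$. Moreover, $D:=\varphi(m-1)-\varphi(m)=\E\nabla f(U'')$ and
\[
\cov(U,\ind{S=m})=\tfrac12\E\big[(U-U')(f(U)-f(U'))\big].
\]
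For $j$ between $U$ and $U'$, we have $|\nabla f(j)-D|\le B\big(|U-U'|+\E[|U-U''|\mid U]\big)$. By H\"older's inequality and Lemma~\ref{lem:mom}(i),
\[
|\cov(U,\ind{S=m})-vD|\le B\,\E|U-U'|^3\le CBav .
\]
We add these inequalities over all summands. The covariances sum to $\E[(S-m)\ind{S=m}]=0$, and the variances sum to $\sigma^2$. Therefore $|D|\le CBa$.

(iii) If $a>\sigma/12$, the claim follows from $0\le g\le5$ and $b\le Ca$. Otherwise, Lemma~\ref{lem:smooth} and part (i) give $\|\nabla^jg\|_\infty\le C\sigma^{-j}$ for $j=1,2,3$. With $A_2:=\nabla^2g(0)/2$ and $A_1:=\nabla g(0)-A_2$, we then have, for integers $x\ge0$,
\begin{equation}\label{eq:taylor}
g(x)=1+A_1x+A_2x^2+O(x^3/\sigma^3),\qquad\nabla g(x)-\nabla g(0)=2A_2x+O(x^2/\sigma^3).
\end{equation}
To identify $A_1$ and $A_2$, let $\chi_l:=\theta_l+z\ind{l=1}$ for $l\ge1$. Then $\E y^S=\exp\big(\sum_l\chi_l(y^l-1)/l\big)$, and differentiation gives the usual compound Poisson recursion $j\varphi(j)=\sum_l\chi_l\varphi(j-l)$. Also,
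\[
\sum_l\chi_l=m,\qquad\sum_ll\chi_l=\sigma^2,\qquad\sum_ll^2\chi_l=b\sigma^2,\qquad\sum_ll^3\chi_l=z+\sum_iv_i(1+6v_i)\le6a^2\sigma^2 .
\]
The recursion at $j=m$ and $j=m-1$ reads
\[
0=\sum_l\chi_l\big(g(l)-g(0)\big),\qquad-g(1)=\sum_l\chi_l\big(g(l+1)-g(1)\big).
\]
Subtracting the first identity from the second and using~\eqref{eq:taylor}, we get $-g(1)=2A_2\sigma^2+O(a/\sigma)$. Since $g(1)=1+O(1/\sigma)$, it follows that
\[
A_2=-\frac1{2\sigma^2}+O(a/\sigma^3).
\]
The first identity gives $0=A_1\sigma^2+A_2b\sigma^2+O(a^2/\sigma)$, and hence
\[
A_1=\frac b{2\sigma^2}+O(a^2/\sigma^3).
\]
Substituting these values in~\eqref{eq:taylor} proves (iii).
\end{proof}

\end{document}
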